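# Optimal Regret for Restless Bandits under Higher-Order Shape Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** In many restless bandit problems, the shape of the mean rewards over time is known but their rate of change is not. We study $K$ arms whose means have nonpositive differences of order $d\ge2$ and range at most $V$ over $T$ periods. For every such order, the minimax dynamic regret is
$$\Theta_d\Big(\sqrt{KT}+K^{\frac d{2d+1}}V^{\frac1{2d+1}}T^{\frac{d+1}{2d+1}}\Big).$$
There are no logarithmic factors, and our algorithm does not know $V$. It is also near-optimal under an unknown budget on the number of polynomial pieces. The lowest order, $d=2$, contains the open problem of rising concave bandits. Letting $d$ grow gives regret $\tilde O(\sqrt{KT})$ for arbitrary mixtures of exponential and power-law learning curves.

## 1. Introduction

In a restless multi-armed bandit, an agent pulls one of $K$ arms in each of $T$ periods. The mean rewards move with time whether or not the arms are pulled, and the agent competes with the best arm of each period. It is often hard to say how fast the rewards move and easy to say what shape they take. For example, models that are trained in parallel improve with diminishing returns. Two shape constraints have been studied.

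- **Monotone rewards.** The optimal regret grows as $T^{2/3}$, up to logarithmic factors, both for decreasing means (Seznec et al. 2020) and for increasing means (Migali et al. 2025). This is also the rate under a variation budget with no shape constraint (Besbes et al. 2014).
- **Concave rewards.** For increasing concave means, Metelli et al. (2022) obtain $\tilde O(T^{2/3})$ under conditions on the increments. Migali et al. (2025) prove the bounds $\tilde O(T^{7/11})$ and $\Omega(T^{3/5})$ and leave the gap open.

These constraints fix the signs of the first and second differences. Standard learning curves, such as $a-ce^{-\beta t}$ and $a-ct^{-\beta}$, have differences of constant sign at *every* order. This raises a general question: what is the optimal regret under a sign constraint of order $d$?

There are two obstacles. First, the constraint applies to each arm separately. The arms can bend at different times, and a bound in terms of their combined variation loses a power of $K$. Second, using the constraint requires polynomial extrapolation. This is unstable when the sampling times are clustered, as they may be for a bandit algorithm.

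### 1.1 Our Results

We call an arm *$d$-concave* if its mean has nonpositive $d$-th differences. An instance has two budgets. The variation budget $V$ bounds the range of each arm. The knot budget $S$ bounds the total number of times that the arms change from one polynomial of degree less than $d$ to another. Write
$$\mathcal R_d(V)=K^{\frac d{2d+1}}V^{\frac1{2d+1}}T^{\frac{d+1}{2d+1}} .$$

We give an algorithm that knows neither budget, together with a lower bound. Table 1 summarizes the resulting rates. When $\sqrt{ST}\ge\mathcal R_d(V)$, and in particular when the knots are unrestricted, the bounds match up to a factor that depends only on $d$. In the other regime they match up to a further factor $\log^{3/2}(eT)$.

| Mean rewards | Optimal regret |
|---|---|
| $d$-concave, $\sqrt{ST}\ge \mathcal R_d(V)$ | $\Theta_d(\sqrt{KT}+\mathcal R_d(V))$ |
| $d$-concave, $\sqrt{ST}< \mathcal R_d(V)$ | $\tilde\Theta_d(\sqrt{(K+S)T})$ |
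| Rising and concave | $\Theta(\sqrt{KT}+K^{2/5}V^{1/5}T^{3/5})$ |
| Mixtures of exponential and power-law learning curves | $\tilde\Theta(\sqrt{KT})$ |

*Table 1. Minimax regret under different shapes. A tilde hides logarithmic factors.*

The last row is an infinite-dimensional class, yet it is nearly as easy as a stationary bandit. The earlier result for rising concave arms gives $\tilde O(T^{7/11})$ on this class.

### 1.2 Related Literature

The closest papers study rotting and rising bandits. Heidari et al. (2016) and Metelli et al. (2022) use linear extrapolation to obtain optimistic estimates of concave rewards. Seznec et al. (2020) treat $d=1$ by taking the smallest of many upper confidence bounds. Our index extends these two ideas to higher orders. For $d=2$, the $T^{3/5}$ lower bound is due to Migali et al. (2025). We do not consider rested bandits, whose means move only when the arm is pulled.

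Smooth nonstationary bandits have the same exponents. Jia et al. (2023) prove lower bounds for integer smoothness and obtain $T^{3/5}$ at smoothness two. Suk (2024) attains all Hölder rates adaptively, up to logarithmic factors, when the gaps to the best arm are Hölder. Our assumption implies neither smoothness condition. The curvature of an arm may be concentrated in a few periods, and the gaps generally have corners where the best arm changes.

Several tools come from other work. Our confidence radii follow the idea of MOSS (Audibert and Bubeck 2009). The exchange step in our volume argument is that of barycentric spanners (Awerbuch and Kleinberg 2008). Testing optimistic estimates against collected rewards appears in Wei and Luo (2021). The main new ingredients are a discounted volume that carries information across changes of shape (Lemma 3) and a lower bound on its initial value (Lemma 2).

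## 2. Problem Formulation

Let $T\ge K\ge2$ and $d\ge2$. Arm $i\in[K]$ has a fixed unknown mean $\mu_i:[T]\to[0,1]$. In period $t$ the agent chooses $A_t$ and observes $Y_t=\mu_{A_t}(t)+\xi_t$. Given the past and $A_t$, the noise satisfies $\mathbb E e^{x\xi_t}\le e^{x^2/2}$ for all real $x$. This holds, for example, when rewards lie in $[0,1]$.

Write $\nabla f(t)=f(t)-f(t-1)$. For $V\in[0,1]$ and $S\in[0,\infty]$, let $\mathcal L_d(S,V)$ be the set of instances with the following properties.

1. $\nabla^d\mu_i(t)\le0$ for all $i$ and all $d<t\le T$.
2. $\max_t\mu_i(t)-\min_t\mu_i(t)\le V$ for all $i$.
3. At most $S$ pairs $(i,t)$ have $\nabla^d\mu_i(t)\ne0$. These pairs are the *knots*.

With $\mu^*(t)=\max_i\mu_i(t)$, the regret of a policy $\pi$ is
$$R^\pi_d(T;S,V)=\sup_{\mu\in\mathcal L_d(S,V)}\mathbb E\sum_{t=1}^T\big(\mu^*(t)-\mu_{A_t}(t)\big).$$

**Remark 1.** Taking $S=\infty$ and $V=1$ leaves only the shape constraint. No condition is placed on differences of lower order. Rising concave instances with $\sum_t\max_i\nabla\mu_i(t)\le V$ belong to $\mathcal L_2(\infty,V)$.

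The agent knows $K$, $T$ and $d$. It does not know $S$ or $V$.

## 3. The Adaptive Extrapolated UCB (AX-UCB) Algorithm

The algorithm rests on a classical property of higher-order concavity (Popoviciu 1944). The polynomial of degree less than $d$ through $d$ values of a $d$-concave sequence lies above all later values. We apply this property to averages of rewards.

We first describe a subroutine for an *epoch* of $n$ periods, relabeled $1,\dots,n$. It splits the epoch into blocks of length $L$, the last possibly shorter. Put $N=L/K$.

**Packets.** For $b\in\{1,2,4,\dots\}$ and $j\ge1$, the periods of pulls $(j-1)b+1,\dots,jb$ of one arm within one block form a *packet* $B$. A packet can be used once all $b$ pulls have been made. We write $\bar f(B)$ for the average of $f$ over $B$. If period $t$ lies $a\ge0$ blocks after the block of $B$, the radius of $B$ is
$$r_t(B)=2\sqrt{\frac{\log((1+a)q_B)}{b}},\qquad q_B=j+\frac Nb+\frac bN\ge3 .$$
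We write $r(B)$ for its value at $a=0$.

**Stencils.** A *stencil* of an arm at time $t$ consists of $d$ of its packets $B_1,\dots,B_d$, each entirely before the next and all complete before $t$. Their sizes and blocks may differ. Let $D(x_1,\dots,x_d)=\prod_{l<m}(x_m-x_l)$. Let $\langle\cdot\rangle$ denote the average over $x\in B_1\times\dots\times B_d$, and let $x_{-l}$ be $x$ without its $l$-th entry. The weights of the stencil are
$$w_l=(-1)^{d-l}\frac{\langle D(x_{-l},t)\rangle}{\langle D(x)\rangle}. \tag{1}$$
The stencil is *admissible* if $\max_l|w_l|\le6$. The index of arm $i$ is
$$U_i(t)=\min_{\text{admissible stencils}}\ \sum_{l=1}^d\big(w_l\bar Y(B_l)+2|w_l|\,r_t(B_l)\big),$$
with $\min\emptyset=\infty$.

> **Algorithm 1: Extrapolated UCB (X-UCB).** Input: epoch length $n$, block length $L$.
>
> 1. In periods $t\le dK$, pull the arms in cyclic order and set $\hat U_t=1$.
> 2. In later periods, pull $A_t\in\arg\max_iU_i(t)$. Let $\hat U_t$ be $U_{A_t}(t)$ clipped to $[0,1]$.

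A bounded $d$-concave sequence can bend sharply near the ends of the horizon, so we use short epochs there. Split $[T]$ into $\{t\le\lceil T/2\rceil\}$ and its complement. In each half, the periods with $2^p\le\min\{t,T+1-t\}<2^{p+1}$ form the *epoch of scale* $2^p$, for $p\ge0$. Its length is at most $2^p$.

The index is nearly optimistic whatever the block length. Hence the observable sum of $\hat U_t-Y_t$ controls the regret. The main algorithm shortens the blocks whenever this sum becomes too large. It uses the constant $C_d=d^{C_0}$ of Proposition 2, where $C_0$ is absolute.

> **Algorithm 2: AX-UCB.** For $Q=1,4,16,\dots$, run the following stage, stopping when the horizon ends.
>
> 1. Intersect the epochs with the remaining periods. On each resulting interval, of length $n$, run a fresh copy of X-UCB with $L=\lceil n/Q\rceil$.
> 2. End the stage once the sum of $\hat U_t-Y_t$ over the stage exceeds $4(C_d+2)\sqrt{KQT}$.

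### 3.1 Regret Analysis of Algorithm 2

The following theorem is proved in Appendix A.

**Theorem 1.** *There is an absolute constant $C$ such that, for all $S$ and $V$,*
$$R^{\mathrm{AX\text{-}UCB}}_d(T;S,V)\le d^{C}\min\Big\{\sqrt{KT}+\mathcal R_d(V),\ \sqrt{(K+S)T\log^3(eT)}\Big\}.$$

The first bound has no logarithmic factor, although $V$ is unknown. In the second, $K$ and $S$ are added, whereas they are multiplied in the regret against $S$ arbitrary switches (Auer et al. 2002). Finally, the constant is polynomial in $d$, so the order may grow with $T$.

**Corollary 1.** *Suppose that each mean has the form $\mu_i(t)=a_i-\int_{[0,1]}x^{t-1}\zeta_i(dx)\in[0,1]$, where $\zeta_i$ is an unknown finite nonnegative measure. Then AX-UCB with $d=2\lceil\log T\rceil$ has regret $O(\sqrt{KT}\log^C(eT))$.*

Indeed, $\nabla^dx^{t-1}=x^{t-1-d}(x-1)^d\ge0$ for even $d$, and this choice of $d$ gives $\mathcal R_d(1)=O(\sqrt{KT})$. Power laws are covered because $t^{-\beta}=\Gamma(\beta)^{-1}\int_0^\infty y^{\beta-1}e^{-ty}dy$ for $\beta>0$. Decaying curves, with a plus sign before the integral, satisfy the same bound with $d=2\lceil\log T\rceil+1$.

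## 4. Lower Bound

**Theorem 2.** *For each $d\ge2$ there is $c_d>0$ such that every policy satisfies*
$$R^\pi_d(T;S,V)\ge c_d\Big(\sqrt{KT}+\min\big\{\sqrt{ST},\ \mathcal R_d(V)\big\}\Big).$$
*This holds even if the policy knows $S$ and $V$, the rewards are Bernoulli, and the means are nondecreasing with $\sum_t\max_i\nabla\mu_i(t)\le V$.*

The proof is in Appendix B. As in Besbes et al. (2014), we split the horizon into batches and favor a random arm in each. As in Chen et al. (2022), the tighter of two budgets sets the number of batches. The favored arm receives a spline bump, and a trend shared by all arms restores $d$-concavity.

Theorems 1 and 2 give the rates in Table 1. By Remark 1, they also close the gap left by Migali et al. (2025).

**Remark 2.** The sign constraint is essential for the dependence on $K$. Away from the ends of the horizon, a $d$-concave arm has $\sum_t|\nabla^d\mu_i(t)|=O_d(V/T^{d-1})$; see (9). Suppose we only assume a bound of this size, on average over the arms. Then for large $T$ the regret is $\Omega_d(K^{1/(2d+1)}\mathcal R_d(V))$, as shown at the end of Appendix B.

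## 5. Future Directions

We have determined the minimax regret of $d$-concave bandits for every $d\ge2$. Several questions remain. Our index needs $\nabla^d\mu_i\le0$, so the results do not cover the opposite sign, which rising learning curves have at odd orders. We do not know whether the order can be learned, or which logarithmic factor is necessary when the knot budget is small. Finally, enumerating the stencils takes $T^{O(d)}$ time, which is quasi-polynomial in Corollary 1. A faster implementation would be useful.

## Appendix A. Proofs of Upper Bounds

We write $x\lesssim y$ if $x\le d^Cy$ for an absolute constant $C$.

Sections A.1–A.4 concern one run of X-UCB with $K\le L\le n$. Put $\varepsilon=\sqrt{K/L}=N^{-1/2}\le1$, and let $M=\lceil n/L\rceil$ be the number of blocks. Note that $K\le KM/\varepsilon\le2\varepsilon n$. Define
$$\nu_i(x,t)=\sum_{\max\{x,d\}<y\le t}|\nabla^d\mu_i(y)|,\qquad \nu_i=\nu_i(0,n).$$
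Let $s$ be the total number of nonzero terms in $\nu_1,\dots,\nu_K$. Since $\nabla^{d-1}\mu_i$ is monotone and $\mu_i\in[0,1]$, we have $\nu_i\le2^d$.

**Proposition 1.** *X-UCB satisfies $\mathbb E\sum_t(\mu^*(t)-\hat U_t)^+\lesssim\varepsilon n$ and*
$$\mathbb E\sum_t(\hat U_t-\mu_{A_t}(t))^+\lesssim\varepsilon n+\frac K\varepsilon\log^3\Big(e+\frac V\varepsilon\Big)+\min\Big\{\frac{L^d}K\sum_i\nu_i,\ \frac s\varepsilon\log^3(eL)\Big\}.$$

### A.1 Extrapolation and optimism

**Lemma 1.** *(a) Every stencil at time $t$ satisfies $\sum_lw_l\bar\mu_i(B_l)\ge\mu_i(t)$. It also satisfies $\sum_lw_l\bar P(B_l)=P(t)$ for every polynomial $P$ of degree less than $d$.*

*(b) For $t\ge d$, let $P_t$ be the polynomial of degree less than $d$ that agrees with $\mu_i$ at $t-d+1,\dots,t$. Then $|\mu_i(x)-P_t(x)|\le\nu_i(x,t)(t-x)^{d-1}$ for $1\le x\le t$.*

*Proof.* (a) For nodes $x_0<\dots<x_d$ and a further node $y\in(x_0,x_d)$, divided differences satisfy
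$$(x_d-x_0)f[x_0,\dots,x_d]=(y-x_0)f[x_0,\dots,x_{d-1},y]+(x_d-y)f[x_1,\dots,x_d,y].$$
By induction on $x_d-x_0$, every divided difference of $\mu_i$ on $d+1$ integers is a convex combination of values of $\nabla^d\mu_i/d!$. It is therefore nonpositive. Lagrange's formula with its remainder now gives, for $x_1<\dots<x_d<t$,
$$D(x)\mu_i(t)\le\sum_l(-1)^{d-l}D(x_{-l},t)\mu_i(x_l).$$
Equality holds for polynomials of degree less than $d$. Average over $x$, using that $D(x_{-l},t)$ does not depend on $x_l$.

(b) For $x>t-d$ the left side is zero. Otherwise $\mu_i(x)=P_{x+d-1}(x)$. Comparing values at $y-d+1,\dots,y$ shows that
$$P_y(x)-P_{y-1}(x)=\frac{\nabla^d\mu_i(y)}{(d-1)!}\prod_{l=1}^{d-1}(x-y+l).$$
Sum over $x+d\le y\le t$. ∎

Fix an arm, a block, a size $b$ and a number $j$, and let $B$ be the corresponding packet. Whether a period belongs to $B$ is decided before its noise is drawn. The exponential supermartingale therefore gives
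$$\mathbb P\big(B\text{ is completed and }|\bar\xi(B)|>x\ \big|\ B\text{ is started}\big)\le2e^{-bx^2/2}. \tag{2}$$

Let $Z_i(t)$ be the maximum of $(|\bar\xi(B)|-r_t(B))^+$ over packets of arm $i$ completed before $t$. Let $Z_i\ge Z_i(t)$ be the maximum of $(|\bar\xi(B)|-r(B))^+$ over all its completed packets. Empty maxima are zero.

Integrating (2), a packet contributes at most $\sqrt{2\pi/b}\,((1+a)q_B)^{-2}$ to $\mathbb EZ_i(t)$. Since $b$ runs over powers of two,
$$\sum_{b,j}b^{-1/2}q_B^{-2}\le\varepsilon\sum_b\frac{\sqrt{N/b}}{N/b+b/N}\lesssim\varepsilon .$$
Summing over blocks gives, for fixed $i$ and $t$,
$$\mathbb EZ_i(t)\lesssim\varepsilon,\qquad\mathbb EZ_i\lesssim M\varepsilon. \tag{3}$$

By Lemma 1(a), if $U_i(t)$ is finite, its minimizing stencil satisfies
$$U_i(t)\ge\mu_i(t)+\sum_l|w_l|r_t(B_l)-6dZ_i(t). \tag{4}$$
Fix a best arm $i^*(t)$ in each period, and put $z_t=6dZ_{i^*(t)}(t)$. For $t>dK$ we have $U_{A_t}(t)\ge U_{i^*(t)}(t)\ge\mu^*(t)-z_t$. Hence $(\mu^*(t)-\hat U_t)^+\le z_t$ in every period. With (3), this proves the first claim of Proposition 1.

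For the second claim, let $g_t=U_{A_t}(t)-\mu_{A_t}(t)$. The periods with $t\le dK$ or $g_t\le\max\{\varepsilon,z_t\}$ contribute $\lesssim\varepsilon n$ in expectation. Assign the other periods to levels $\Delta=\varepsilon,2\varepsilon,4\varepsilon,\dots$, ending at the first $\Delta\ge1$, as follows.

- For $\Delta<1$, the set $W_\Delta$ contains those with $\Delta<g_t\le2\Delta$.
- At the last level, $W_\Delta$ contains those with $g_t>\Delta$, including $g_t=\infty$.

Each period of $W_\Delta$ contributes at most $2\Delta$.

Fix a level $\Delta$ and put $\eta=(\varepsilon/\Delta)^2$. Discard the first $\lceil d(2\eta n+1)\rceil$ periods of $W_\Delta$, and call any others *retained*. Let $u_iN$ be the number of pulls of arm $i$ in the epoch, so that $\sum_iu_i\le KM$. Define
$$\ell_i=\log\Big(eM\,\frac\Delta\varepsilon\Big(1+\frac V\varepsilon\Big)\Big(1+\frac{Z_i}\varepsilon\Big)(1+u_i)\Big)\ge1 .$$
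The next two lemmas hold on every sample path.

### A.2 An initial stencil

An arm that is nearly best in one period is never much more than $2V$ below the best. If its index stays small in many periods, its samples must already be spread out.

**Lemma 2.** *Suppose arm $i$ is pulled in a retained period. Then it has a stencil that is complete before the first retained period, whose packets have sizes at least $Ne^{-\gamma}$ and mutual distances at least $ne^{-\gamma}$, where $0\le\gamma\lesssim\ell_i$.*

*Proof.* If $\Delta\ge1$, take the first $d$ pulls of the arm as packets of size one. Their distances are at least $K\ge n/(MN)$, and $N\le(\Delta/\varepsilon)^2$.

Now let $\Delta<1$. In a period $t\in W_\Delta$ with $A_t=i$, we have $\mu^*(t)-\mu_i(t)\le g_t+z_t\le4\Delta$. Hence $\mu^*-\mu_i\le4\Delta+2V$ in all periods. In every period $t\in W_\Delta$ we also have $U_i(t)\le U_{A_t}(t)\le\mu^*(t)+2\Delta$. By (4), the minimizing stencil of arm $i$ at such a time satisfies
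$$\sum_l|w_l|\,|B_l|^{-1/2}\le H:=6\Delta+2V+6dZ_i. \tag{5}$$

Put $\delta=\eta^{d-1}/(36dM)$ and $b_0=\delta^3/(2H^2)$. Cover $(0,n]$ by at most $2/\delta$ consecutive cells of length $\delta n$. Call a cell *heavy* if it contains more than $b_0$ pulls of arm $i$ made before the last discarded period. We claim that there are $d$ pairwise nonadjacent heavy cells.

Suppose not. The left endpoints of a maximal such family, padded arbitrarily, give points $y_1,\dots,y_{d-1}\in[0,n]$ such that every period in a heavy cell is within $2\delta n$ of one of them. Let
$$P(x)=\prod_{l<d}\frac{x-y_l}n .$$
Then $|P|\le1$ on $[0,n]$, and $|P|\le2\delta$ at the periods of heavy cells. At most $(d-1)(2\eta n+1)$ periods are within $\eta n$ of some $y_l$. So some discarded period $t$ has $|P(t)|\ge\eta^{d-1}$.

At most $2b_0/\delta$ pulls of arm $i$ before $t$ lie outside heavy cells. Each of its packets completed before $t$ therefore has
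$$|\bar P(B)|\le2\delta+\min\Big\{1,\frac{2b_0}{\delta|B|}\Big\}\le2\delta+\frac\delta H|B|^{-1/2}.$$
Lemma 1(a), admissibility and (5) give $|P(t)|\le(12d+1)\delta<\eta^{d-1}$. This contradiction proves the claim.

A cell meets at most two blocks, since $\delta n\le L$. A heavy cell thus contains more than $b_0/2$ consecutive pulls of arm $i$ in one block. Any run of $m\ge1$ such pulls contains a packet of size at least $m/4$. We obtain $d$ packets with sizes at least $b_0/8=N\delta^3\varepsilon^2/(16H^2)$ and distances at least $\delta n$. Finally, $\log(1/\delta)\lesssim\ell_i$ and $\log(H/\varepsilon)\lesssim\ell_i$. ∎

### A.3 The discounted volume

Put $\rho=\Delta/(6d)$. Call a completed packet *clean* if $|\bar\xi(B)|\le\rho$ and $4r(B)\le\rho$. For an arm $i$ and a scale $0<\lambda\le L$, define
$$\omega(x,t)=\Big(1+\frac{t-x}\lambda\Big)^{d-1}\Big(1+\frac{\lambda^{d-1}\nu_i(x,t)}\rho\Big),\qquad x\le t .$$
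This function is at least one and increases with the interval $[x,t]$. It also satisfies $\omega(x,t')\le\omega(x,t)\,\omega(t,t')$ for $x\le t\le t'$.

**Lemma 3.** *Let $t_1<\dots<t_J$ be retained periods in which arm $i$ is pulled. Suppose a clean packet of arm $i$ lies strictly between every two consecutive ones. Then, with $t_0=0$,*
$$J\lesssim\ell_i+\sum_{j=0}^{J-1}\log\omega(t_j,t_{j+1}).$$

*Proof.* Give each packet of arm $i$ the costs
$$c(B)=1+\frac{|\bar\xi(B)|+4r(B)}\rho,\qquad c_t(B)=\frac{c(B)}{|B|}\sum_{x\in B}\omega(x,t)\ge1 .$$
For $t>dK$, maximize over all stencils of arm $i$ at time $t$, admissible or not:
$$\Phi_t=\max\ \frac{\lambda^{-d(d-1)/2}\langle D(x)\rangle}{\prod_lc_t(B_l)} .$$

*Upper bound.* We have $(x_m-x_l)/\lambda\le(1+(t-x_l)/\lambda)(1+(t-x_m)/\lambda)$. Multiplying over pairs gives $\lambda^{-d(d-1)/2}D(x)\le\prod_l\omega(x_l,t)$. Averaging over $x$ shows that $\Phi_t\le1$.

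*Initial value.* A packet of arm $i$ of size $b$ has $q_B\le(1+u_i)N/b+b/N$. Using $\log q_B\le q_B$, we get
$$r(B)/\varepsilon\le2(N/b)\sqrt{1+u_i}+2 .$$
Also $|\bar\xi(B)|\le r(B)+Z_i$. So the packets of Lemma 2 have $\log c(B)\lesssim\ell_i$. Their distances are at least $\lambda e^{-\gamma}$, since $\lambda\le n$. Therefore
$$\log(1/\Phi_{t_1})\lesssim\ell_i+\log\omega(0,t_1).$$

*Growth.* Let $t=t_j$ and $t'=t_{j+1}$ with $j\ge1$, and take a stencil attaining $\Phi_t$. If $B$ lies $a$ blocks before $t$ and $x\in B$, then $1+a\le2+(t-x)/L\le2\omega(x,t)$. Hence
$$r_t(B)\le(1+a)r(B)\le2\omega(x,t)r(B).$$
Lemma 1(b) gives $|\mu_i(x)-P_t(x)|\le\rho\,\omega(x,t)$, and Lemma 1(a) gives $\sum_lw_l\bar P_t(B_l)=\mu_i(t)$. Combining these facts,
$$\sum_l\big(w_l\bar Y(B_l)+2|w_l|r_t(B_l)\big)-\mu_i(t)\le\rho\sum_l|w_l|c_t(B_l).$$
If $|w_l|c_t(B_l)\le6$ for every $l$, the stencil is admissible and $g_t\le6d\rho=\Delta$. This contradicts $t\in W_\Delta$. So some $l$ has $|w_l|c_t(B_l)>6$.

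Remove this $B_l$ and append the clean packet that lies between $t$ and $t'$. The result is a stencil at time $t'$. Since $D(x_{-l},y)$ increases for $y\ge t$, formula (1) shows that $\langle D\rangle$ is multiplied by at least $|w_l|$. At time $t'$ the new packet costs at most $3\omega(t,t')$. The cost of each remaining packet grows by a factor of at most $\omega(t,t')$. Thus
$$\Phi_{t'}\ge2\,\Phi_t\,\omega(t,t')^{-d}.$$
Take logarithms, sum over $j$, and apply the upper bound and the initial value. ∎

### A.4 Proof of Proposition 1

It remains to count the retained periods. Say that a block has *class* $h\ge0$ for arm $i$ if the arm is pulled $uN$ times in it, where $2^h\le1+u<2^{h+1}$. Let $m_{ih}$ be the number of such blocks. Summing $1+u$ over arms and blocks gives
$$\sum_im_{ih}\le2^{1-h}KM. \tag{6}$$
Moreover, $m_{ih}>0$ implies $2^h\le1+\min\{u_i,K\}$.

**Choice of packet size.** Fix $h$ and put $\Lambda=h+\log(ed\Delta/\varepsilon)$. Let $b$ be the least power of two that is at least $C_1\Lambda/\rho^2$, where $C_1\ge1$ is a large absolute constant. A completed packet of size $b$ in a block of class $h$ has
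$$q_B\le2^{h+1}N/b+b/N\le2^{h+1}(\Delta/\varepsilon)^2+72C_1d^2\Lambda .$$
So $\log q_B$ is at most an absolute multiple of $\Lambda+\log C_1$. For large $C_1$, it follows that $4r(B)\le\rho$ and $2e^{-b\rho^2/2}\le2^{-h}\eta$. Also
$$b\lesssim(h+1)\Delta^{-2}\log(e\Delta/\varepsilon). \tag{7}$$

Let $F_h$ be the number of completed packets of size $b$, over all arms and blocks, with $|\bar\xi(B)|>\rho$. At most $n/b+KM$ packets of this size are started. By (2),
$$b\,\mathbb EF_h\le2^{-h}(\eta n+bKM).$$

**Counting one class.** For arm $i$, consider the packets of size $b$ that lie in blocks of class $h$ and contain a retained period. At most $m_{ih}$ are never completed. Each of the others is clean or is counted in $F_h$.

List the clean ones in time order, and choose a retained period from each odd-numbered one. These $J_{ih}$ periods satisfy the hypothesis of Lemma 3. The total number of retained periods of class $h$ is at most
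$$b\Big(F_h+\sum_i(m_{ih}+2J_{ih})\Big). \tag{8}$$

Apply Lemma 3 with $\lambda=2^{-h/2}L$. We bound the two factors of $\omega$ separately.

For the first factor, the steps $t_j\to t_{j+1}$ that stay within a block have total length at most $m_{ih}L$. There are at most $m_{ih}$ other steps, including the first, and their total length is at most $ML$. Use $\log(1+x)\le x$ for the former. Use $\log(1+x)\le\sqrt x$ and Cauchy–Schwarz for the latter. This gives
$$\sum_j\log\Big(1+\frac{t_{j+1}-t_j}\lambda\Big)\le2^{h/2}m_{ih}+\sqrt{2^{h/2}Mm_{ih}} .$$
By (6) and Cauchy–Schwarz, the sum over arms is $\lesssim2^{-h/4}KM$.

For the second factor, we have
$$\sum_{i,j}\log\Big(1+\frac{\lambda^{d-1}\nu_i(t_j,t_{j+1})}\rho\Big)\lesssim\min\Big\{2^{-h/2}\frac{L^{d-1}}\varepsilon\sum_i\nu_i,\ s\log(eL)\Big\}.$$
The first bound uses $\log(1+x)\le x$ and $d\ge2$. The second holds because at most $s$ terms are nonzero, $\nu_i\le2^d$, and $1/\rho\le6d\sqrt L$.

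**Summing over classes.** By (7), class $h$ carries a weight $h+1$. The term $\ell_i$ of Lemma 3 occurs only when $m_{ih}>0$, which forces $h\lesssim\ell_i$. Its weighted sum over $h$ is therefore $\lesssim\ell_i^3$. By (3), the bound $\sum_iu_i\le KM$, and $\log^3(1+x)\lesssim x$,
$$\mathbb E\sum_i\ell_i^3\lesssim K\big(M+\log^3(e\Delta/\varepsilon)+\log^3(e+V/\varepsilon)\big).$$
Now sum (8) over $0\le h\le\log_2(1+K)\lesssim\log(eL)$ and add the discarded periods. We obtain
$$\mathbb E|W_\Delta|\lesssim\eta n+1+\frac{\log^4(e\Delta/\varepsilon)}{\Delta^2}\,G,$$
where
$$G=KM+K\log^3\Big(e+\frac V\varepsilon\Big)+\min\Big\{\frac{L^{d-1}}\varepsilon\sum_i\nu_i,\ s\log^3(eL)\Big\}.$$

**Summing over levels.** The levels are the values $\Delta=2^j\varepsilon<2$, and $\eta=4^{-j}$. Hence $\sum_\Delta2\Delta\,\mathbb E|W_\Delta|\lesssim\varepsilon n+G/\varepsilon$. Since $KM/\varepsilon\le2\varepsilon n$ and $\varepsilon^{-2}=L/K$, the proposition follows. ∎

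### A.5 Proof of Theorem 1

We return to the original time labels. Put $\theta=V\sqrt{T/K}$ and
$$Q_V=8d(1+\theta)^{\frac2{2d+1}},\qquad Q_S=(1+S/K)\log^3(eT),\qquad Q_*=\min\{Q_V,Q_S\}.$$

**Proposition 2.** *There is $C_d=d^{C_0}$, with $C_0$ absolute, such that the following holds. Start a stage with parameter $Q$ after any history, and run it until $T$ without the stopping rule. Conditionally on that history,*
$$\mathbb E\sum_t(\mu^*(t)-\hat U_t)^+\le C_d\sqrt{KQT}.$$
*If $Q\ge Q_*$, then also $\mathbb E\sum_t(\hat U_t-\mu_{A_t}(t))^+\le C_d\sqrt{KQT}$.*

*Proof.* We first bound the curvature. Consider an interval of length $n$ inside an epoch of scale $n_0\ge n$. We claim that on this interval
$$\nu_i\le(4d/n_0)^{d-1}V. \tag{9}$$
If $n\le d$, then $\nu_i=0$. Otherwise put $\sigma=\lfloor n_0/d\rfloor\ge n_0/(2d)$. A difference of $\mu_i$ of order $d-1$ and step $\sigma$ has absolute value at most $2^{d-2}V$. It is also a sum of $\sigma^{d-1}$ values of the nonincreasing sequence $\nabla^{d-1}\mu_i$.

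One such difference fits in the first $n_0$ periods of the horizon, and another fits in the last $n_0$ periods. By monotonicity, $|\nabla^{d-1}\mu_i(t)|\le2^{d-2}V/\sigma^{d-1}$ for $n_0\le t\le T+1-n_0$. Since $\nu_i$ telescopes to a difference of two of these values, (9) follows.

There are at most two epochs of each scale, so the interval lengths satisfy $\sum\sqrt n\lesssim\sqrt T$. Also $\varepsilon n\le\sqrt{KQn}$. On an interval with $L<K$, both sums are at most $n\le\varepsilon n$. On the other intervals Proposition 1 applies. This proves the first claim.

When $L\ge K\ge2$, we have $L\le2n/Q$. Proposition 1 and (9) then bound the second expectation, up to a factor $d^C$, by
$$\sqrt{KQT}+\sqrt{\frac{KT}Q}\log^3(e+\theta)+\min\Big\{\Big(\frac{8d}Q\Big)^d\theta\sqrt{KT},\ \ S\sqrt{\frac T{KQ}}\log^3(eT)\Big\}.$$
We have $\log^3(e+\theta)\lesssim Q_V$, with an implied factor polynomial in $d$. We also have $\log^3(e+\theta)\lesssim Q_S$. So the middle term is $\lesssim\sqrt{KQT}$ when $Q\ge Q_*$. The first entry of the minimum is at most $\sqrt{KQT}$ when $Q\ge Q_V$, and the second is at most $\sqrt{KQT}$ when $Q\ge Q_S$. ∎

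Now condition on the start of a stage, and couple it with its unstopped run. Let $\Xi$ be the largest absolute partial sum of the noise in that run. Doob's inequality gives $\mathbb E\Xi\le2\sqrt T$. Write
$$\mu^*(t)-\mu_{A_t}(t)=(\mu^*(t)-\hat U_t)+(\hat U_t-Y_t)+\xi_t,$$
and sum over all periods of the stage except the last. Proposition 2 controls the first sum, the stopping threshold bounds the second, and $\Xi$ bounds the third. The last period costs at most one. So every stage has conditional expected regret $\lesssim\sqrt{KQT}$.

If $Q\ge Q_*$, the stopping rule can fire only when
$$\sum_t(\hat U_t-\mu_{A_t}(t))^++\Xi>4(C_d+2)\sqrt{KQT}.$$
By Proposition 2 and Markov's inequality, this has conditional probability at most $1/4$.

Let $j_*$ be the least integer with $4^{j_*}\ge Q_*$. For $j>j_*$, the stage with $Q=4^j$ is reached with probability at most $4^{j_*-j}$. The total regret is therefore
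$$\lesssim\sqrt{KT}\Big(\sum_{j\le j_*}2^j+\sum_{j>j_*}2^j4^{j_*-j}\Big)\lesssim\sqrt{KQ_*T}.$$
Since $\theta^{1/(2d+1)}\sqrt{KT}=\mathcal R_d(V)$, Theorem 1 follows. ∎

## Appendix B. Proofs of Lower Bounds

*Proof of Theorem 2.* We begin with the testing argument of Auer et al. (2002).

**One batch.** Consider a batch of $n$ periods with Bernoulli rewards. All arms have mean $f(t)$, except that one uniformly random arm, independent of the past, has mean $f(t)+\Delta\phi(t)$. Assume that $0\le\phi\le1$, that $\Delta\le\frac18\sqrt{K/n}$, and that all means lie in $[1/4,3/4]$.

Condition on the history before the batch. Let $\mathbb P_i$ be the law of the batch when arm $i$ is favored, and let $\mathbb P_0$ be its law when no arm is. If $n_i$ counts the pulls of arm $i$, the chain rule gives $\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le\frac{16}3\Delta^2\,\mathbb E_0n_i$. By the inequalities of Pinsker and Jensen, in each period
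$$\frac1K\sum_i\mathbb P_i(A_t=i)\le\frac1K+\sqrt{\frac{8\Delta^2n}{3K}}\le\frac34 .$$
The expected regret in the batch is therefore at least
$$\frac\Delta4\sum_t\phi(t). \tag{10}$$

Taking $n=T$, $f=1/2$, $\phi=1$ and $\Delta=\frac18\sqrt{K/T}$ gives regret at least $\sqrt{KT}/32$ on stationary instances. Now put
$$M=\Big\lfloor\min\Big\{(V^2T/K)^{\frac1{2d+1}},\ \frac S{2dK}\Big\}\Big\rfloor .$$
If $M<d$, the stationary bound already proves the theorem. Assume $M\ge d$, so that $T\ge M^{2d+1}\ge dM$. Set
$$h=\Big\lfloor\frac T{dM}\Big\rfloor\ge\frac T{2dM},\qquad\Delta=\frac1{12(4d)^d}\sqrt{\frac{KM}T}.$$

**Bumps.** Define $\psi$ on the integers by
$$\sum_x\psi(x)z^x=h^{1-d}(1+z+\dots+z^{h-1})^d .$$
It is supported on $\{0,\dots,d(h-1)\}$, and it satisfies $0\le\psi\le1$, $\sum_x\psi(x)=h$ and $|\nabla\psi|\le1/h$. The generating function of $\nabla^d\psi$ is $h^{1-d}(1-z^h)^d$.

Split the first $Mdh$ periods into $M$ batches of length $dh$. For each batch $m$, choose an arm independently and uniformly, and give it the bump $\Delta\psi(t-1-(m-1)dh)$. For each arm, the sum of its bumps has increments of absolute value at most $\Delta/h$. Its $d$-th differences vanish outside $\mathcal Y=\{1+jh:0\le j\le dM\}$ and have absolute value at most $\kappa=2^d\Delta/h^{d-1}$.

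**Common trend.** Define
$$f_0(t)=-\kappa\sum_{y\in\mathcal Y,\ y\le t}\binom{t-y+d-1}{d-1}.$$
Then $\nabla^df_0=-\kappa\mathbf 1_{\mathcal Y}$. On $[T]$ we have
$$|\nabla f_0|\le\kappa(dM+1)T^{d-2}\le(4dM)^d\Delta/T .$$
Put $G=2(4dM)^d\Delta$. The choices of $M$ and $\Delta$ give $G\le V/6$. Let the mean of each arm be the sum of its bumps and
$$f(t)=\tfrac14+f_0(t)-f_0(1)+G(t-1)/T .$$

Every arm is $d$-concave, and there are at most $K(dM+1)\le S$ knots. All increments lie in $[0,2G/T]$. So the means are nondecreasing and $\sum_t\max_i\nabla\mu_i(t)\le V$. The means and $f$ lie in $[1/4,1/4+3G]\subseteq[1/4,3/4]$. Hence every instance belongs to $\mathcal L_d(S,V)$.

Since $dh\le T/M$, the bound (10) applies to each batch. The average regret over the instances is at least
$$\frac{M\Delta h}4\ge\frac{\Delta T}{8d}=\frac{\sqrt{KMT}}{96\,d\,(4d)^d}.$$
As $M$ is at least half of the minimum that defines it, the theorem follows. ∎

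*Proof of Remark 2.* Fix $K$ and $V>0$. Repeat the construction with $f=1/2$ and $M=\lfloor(KV^2T)^{1/(2d+1)}\rfloor$. For large $T$ we have $M\ge1$, $h\ge1$ and $\Delta\le\min\{V,1/4\}$. There are $M$ bumps in total, so
$$\frac1K\sum_i\sum_t|\nabla^d\mu_i(t)|\le\frac{M\kappa}K\le\frac{(4dM)^d\Delta}{KT^{d-1}}\le\frac V{T^{d-1}} .$$
By (10), the regret is $\Omega_d(\sqrt{KMT})=\Omega_d(K^{1/(2d+1)}\mathcal R_d(V))$. ∎
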